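# A Simpler Analysis of Local Search for Metric Universal Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

Pandit, Garg, Khandekar and Kumar [7] showed that local search with `add`, `Single_Pivot` and `Double_Pivot` operations has locality gap at most 7 for universal facility location (metric distances, splittable demands, non-decreasing facility costs). By a second argument they obtained a gap of 8 for hard capacities with simpler operations. We derive both theorems from one short argument, in which a single sweep of a sorted list replaces the classification of facilities into types. Besides `add`, it needs only operations that move demand out of one facility or into one facility. It shows that a local optimum of finite cost costs at most 7 times the facility cost plus 5 times the service cost of any solution.

## 1 Problem Definitions

Both problems have a finite set $F$ of facilities, a finite set $D$ of clients with demands $d_j\ge 0$, and a metric $c$ on $F\cup D$. An *assignment* is a matrix $x\ge 0$ with $\sum_i x_{ij}=d_j$ for each client $j$, so demands may be split. The *load* of facility $i$ is $u_i=\sum_j x_{ij}$. A solution $S$ with assignment $x$ has *service cost* $C_s(S)=\sum_{i,j}c_{ij}x_{ij}$. Its total cost is $C(S)=C_f(S)+C_s(S)$, where the *facility cost* $C_f(S)$ depends on the problem.

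### 1.1 1-CFL

Facility $i$ has an opening cost $f_i\ge0$ and a hard capacity $U_i$. A solution consists of a set of open facilities and a cheapest assignment to them that respects the capacities. Its facility cost is the sum of $f_i$ over the open facilities.

### 1.2 Universal Facility Location Problem

In UniFL, facility $i$ has a non-decreasing cost function $G_i:[0,\infty)\to[0,\infty]$. As in the analysis of [7], the capacity allocated at a facility is identified with its load. Thus a solution is an assignment, and $C_f(S)=\sum_i G_i(u_i)$. We consider only solutions of finite cost. To encode 1-CFL, let $G_i$ be $0$ at $0$, $f_i$ on $(0,U_i]$, and $\infty$ beyond.

For a local optimum $S$ and an optimum $S^*$, the main theorem of [7] (Theorem 3.6 there) states that $C(S)\le 7C_f(S^*)+7C_s(S^*)$ for UniFL. Theorem 3.9 there states that $C(S)\le 8C_f(S^*)+5C_s(S^*)$ for 1-CFL. For both problems we prove
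$$C(S)\le 7C_f(S^*)+5C_s(S^*),$$
assuming local optimality for only a subset of the operations of [7].

## 2 Algorithm

Local search applies an operation of negative cost as long as there is one. A solution that admits none is *locally optimal*.

**Operations for UniFL.** The following two operations are due to Mahdian and Pál [5].

- `add`$(t,\delta)$, for $\delta\ge0$: find a cheapest assignment $S'$ with load at most $u_t+\delta$ at $t$ and at most $u_i$ at every other $i$. The cost of the operation is $G_t(u_t+\delta)-G_t(u_t)+C_s(S')-C_s(S)$. The case $\delta=0$ just keeps the assignment cheapest for its loads.
- `Single_Pivot`$(p,\Delta)$, for $\sum_i\Delta_i=0$ and $u+\Delta\ge 0$: change the loads by $\Delta$, routing the displaced demand through the facility $p$. The cost of the operation is the estimate $\sum_i\big(G_i(u_i+\Delta_i)-G_i(u_i)+c_{pi}|\Delta_i|\big)$.

We need only two special cases of `Single_Pivot`. In an `open` operation, the pivot is the only facility whose load grows. In a `close` operation, it is the only facility whose load shrinks. In both, a unit moved from $s$ to $t$ is charged exactly $c_{st}$. We do not use the `Double_Pivot` operation of [7].

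**Operations for 1-CFL.** These are due to Pál, Tardos and Wexler [6].

- `add`$(t)$: open $t$ and reassign optimally. The cost is the true change in cost.
- `open`$(t,T)$: close the facilities in $T$ and move their demand into the free capacity of $t$, opening $t$ if necessary.
- `close`$(s,T)$: close $s$ and move its demand into the free capacity of the facilities in $T$, opening them if necessary.

The last two are charged the change in opening costs, plus at most $c_{st}$ for each unit moved from a facility $s$ to a facility $t$. We do not use the `close_two` operation of [7].

**Earlier analyses.** Our framework comes from [6], as adapted to UniFL in [5]. It includes Lemmas 3.1 and 3.2, which we reprove, and the division of the exchange forest into subtrees of depth two. The idea of sorting siblings by flow, so that one can borrow the children of the next, also comes from [6].

The proofs differ in how they treat a subtree.

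- For UniFL, [7] separates dominant from non-dominant facilities and joins the two treatments with a double pivot. For 1-CFL it also needs heavy facilities and a three-way partition.
- Vygen [8] obtained the constants proved here by using an extended pivot operation. Smaller ratios, also with richer operations, are given in [1, 4], and in [9] for 1-CFL.
- Bansal, Garg and Gupta [2] reach the ratio 5, and they already show that operations of the `add`, `open` and `close` kind suffice. Our comparison with their argument rests on the recent version of Dabas [3]. There, operations also earn credit for unused capacity. Facilities on both sides of the forest are classified as up or down. The up facilities to be closed are packed into two groups and an exception, and the down ones are chained by their remainders.

We do not improve the ratio 5. Our contribution is the proof of Lemma 3.3, which treats every subtree by one rule, with no prior classification, no packing step and no second pivot.

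## 3 Analysis

Let $S$ be a UniFL solution that is locally optimal for `add`, `open` and `close`, with assignment $x$ and loads $u$. Let $S^*$ be any solution, with assignment $x^*$ and loads $u^*$. Define
$$F_e=\{i:u_i>u_i^*\},\qquad F_d=\{i:u_i<u_i^*\},$$
$$\rho_i=|u_i-u_i^*|,\qquad g_i=|G_i(u_i)-G_i(u_i^*)|.$$
We write $g(A)=\sum_{i\in A}g_i$, and similarly for other vectors. Since each $G_i$ is non-negative and non-decreasing,
$$C_f(S)=C_f(S^*)+g(F_e)-g(F_d)\qquad\text{and}\qquad g(F_d)\le C_f(S^*).\tag{1}$$

For each facility $i$ and client $j$, put flow $x_{ij}$ on the arc $i\to j$ and flow $x^*_{ij}$ on the arc $j\to i$. Flow is conserved at clients, and the net outflow of facility $i$ is $u_i-u_i^*$. So the flow decomposes into weighted cycles and weighted paths from $F_e$ to $F_d$, where the paths with endpoint $i$ have total weight $\rho_i$.

**Lemma 3.1** *$C_s(S)\le C_f(S^*)+C_s(S^*)$.*

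*Proof.* To *switch* a path or cycle, subtract its weight from $x_{ij}$ for each of its arcs $i\to j$, and add its weight to $x_{ij}$ for each of its arcs $j\to i$. Switching any subfamily gives an assignment, and it changes loads only at the ends of paths. The savings in service cost are additive. Switching everything gives $x^*$, so the savings total $C_s(S)-C_s(S^*)$.

Switching the paths that end at $t\in F_d$ raises the load of $t$ by $\rho_t$ and raises no other load. Since `add`$(t,\rho_t)$ has non-negative cost, this saves at most $g_t$. Switching the cycles changes no load, so it saves at most $0$. The total saving is therefore at most $g(F_d)\le C_f(S^*)$. ∎

**The Exchange Graph.** A *transshipment* is a vector $y\ge0$ on $F_e\times F_d$ whose entries at each facility $i\in F_e\cup F_d$ sum to $\rho_i$. Its cost is $Y=\sum_{s,t}c_{st}y_{st}$.

**Lemma 3.2** *There is a transshipment whose support is a forest and whose cost satisfies $Y\le C_s(S)+C_s(S^*)$.*

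*Proof.* Let $y_{st}$ be the total weight of the paths from $s$ to $t$. By the triangle inequality, $Y$ is at most the cost of the whole flow, which is $C_s(S)+C_s(S^*)$. If the support contains a cycle, that cycle has even length. Alternately raise and lower $y$ along it, in a direction that does not increase the cost, until some entry becomes zero. Repeat until no cycle remains. ∎

Fix such a $y$ and root each tree at a facility of $F_d$. Let $K(i)$ be the set of children of $i$. For $s\in F_e$, let $a_s>0$ be the flow from $s$ to its parent and $b_s\ge 0$ the total flow from $s$ to its children. Then
$$\rho_s=a_s+b_s\quad(s\in F_e),\qquad a(K(t))\le\rho_t\quad(t\in F_d).$$

Consider an `open` or `close` operation that shrinks each $s$ in a set $A\subseteq F_e$ by $\rho_s$, grows each $r$ in a set $B\subseteq F_d$ by at most $\rho_r$, and changes no other load. Its cost is non-negative, so
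$$g(A)\le g(B)+\text{the cost of moving the demand}.\tag{2}$$
By the triangle inequality, we may charge each moved unit the length of its route in the forest.

For $s\in F_e$, put
$$h_s=\sum_{r\in K(s)}(g_r+c_{sr}y_{sr}).$$
Any amount up to $b_s$ that has reached $s$ can be *placed below $s$*, by giving at most $y_{sr}\le\rho_r$ to each child $r$. This contributes at most $h_s$ to the right side of (2).

**The Sweep.** To close a child $\ell$ of $t$, we place $b_\ell$ units below $\ell$ and must find room for $a_\ell$ more. We cannot afford to pay for $t$ every time, so $\ell$ borrows room below a run of its siblings. This frees $\ell$'s share of $t$, which lets all but one member of the run move entirely into $t$. The remaining member is the next to borrow.

**Lemma 3.3** *For every $t\in F_d$,*
$$g(K(t))\le 2g_t+2\sum_{s\in K(t)}(h_s+a_sc_{st}).$$

*Proof.* Assume $K(t)\neq\emptyset$. List $K(t)$ in non-decreasing order of $a_s$, and append $t$ itself with $b_t=\infty$. Remove the first element of the list and call it the *leader*. While the current leader $\ell$ is not $t$, perform this step:

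> Remove from the list its shortest prefix $J$ with $b(J)\ge a_\ell$. A member $m$ of $J$ with largest $b_m$ becomes the next leader. The other members of $J$ are the *followers* of $\ell$.

The prefix exists because $t$ is still in the list, and it is non-empty because $a_\ell>0$. The sweep stops exactly when $t$ is removed. So each member of $K(t)$ becomes a leader or a follower, exactly once.

Deleting the last member of $J$ leaves a total of less than $a_\ell$, and deleting the largest member leaves no more than that. Hence
$$b(J\setminus\{m\})<a_\ell.\tag{3}$$

*One `close` for each leader $\ell\ne t$.* Place $b_\ell$ units below $\ell$. Since $b(J)\ge a_\ell$, we can split the other $a_\ell$ units as
$$a_\ell=\sum_{s\in J}\delta_s,\qquad 0\le\delta_s\le b_s,\qquad \delta_m=\min(a_\ell,b_m).$$
For $s\in J\setminus\{t\}$, send $\delta_s$ units through $t$ to $s$ and place them below $s$. If $t\in J$, leave $\delta_t=a_\ell\le\rho_t$ units at $t$. The receiving sets are disjoint, so (2) applies and gives
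$$g_\ell\le h_\ell+a_\ell c_{\ell t}+\sum_{s\in J\setminus\{t\}}(h_s+\delta_sc_{st})+\mathbf 1_{t\in J}\,g_t.\tag{4}$$

*One `open` for the set $P$ of all followers.* Summing (3) over the steps gives $b(P)\le a(K(t)\setminus P)$. Thus $\rho(P)=a(P)+b(P)\le a(K(t))\le\rho_t$, and $t$ can take $\rho_s$ units from every follower $s$ at once. By (2),
$$g(P)\le g_t+\sum_{s\in P}(a_s+b_s)c_{st}.\tag{5}$$

Add (5) and all the inequalities (4). The left side is $g(K(t))$. The sets $J$ are disjoint, so on the right side $g_t$ occurs twice and each $h_s$ occurs at most twice. It remains to show that the coefficient of $c_{st}$ is at most $2a_s$.

For the first leader this coefficient is $a_s$. Any other $s\in K(t)$ lies in the set $J$ of exactly one leader $\ell$, and $a_\ell\le a_s$ because $\ell$ came earlier in the list. If $s=m$, the coefficient is $a_s+\delta_m\le a_s+a_\ell\le 2a_s$. If $s$ is a follower, then $b_s\le\min(a_\ell,b_m)=\delta_m$, by (3) and the choice of $m$. Its coefficient is therefore
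$$a_s+b_s+\delta_s\le a_s+\delta_m+\delta_s\le a_s+a_\ell\le 2a_s.\qquad∎$$

**Lemma 3.4** *$C_f(S)\le 4C_f(S^*)+2\big(C_s(S)+C_s(S^*)\big)\le 6C_f(S^*)+4C_s(S^*)$.*

*Proof.* Sum Lemma 3.3 over $t\in F_d$. The sets $K(t)$ partition $F_e$. Together, the terms $h_s+a_sc_{st}$ count the cost of each forest edge once, and they count $g_r$ once for each non-root $r\in F_d$. Hence $g(F_e)\le 4g(F_d)+2Y$. By (1), $C_f(S)\le 4C_f(S^*)+2Y$. Now apply Lemma 3.2 and then Lemma 3.1. ∎

Adding Lemmas 3.1 and 3.4 gives the main result.

**Theorem 3.5** *Consider a UniFL instance with metric distances, splittable demands and non-decreasing facility costs. If a solution $S$ of finite cost is locally optimal for `add`, `open` and `close`, then every solution $S^*$ satisfies*
$$C(S)\le 7C_f(S^*)+5C_s(S^*).$$
*In particular, if $S$ is locally optimal for `add`, `Single_Pivot` and `Double_Pivot`, then $C(S)\le 7C(S^*)$.*

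The result for hard capacities needs no second construction.

**Theorem 3.6** *Consider a 1-CFL instance with metric distances and splittable demands. If $S$ is locally optimal for the 1-CFL operations `add`, `open` and `close`, then $C(S)\le 7C_f(S^*)+5C_s(S^*)$ for every solution $S^*$.*

*Proof.* An open facility $s$ with no load in $S$ has $f_s=0$, since otherwise `close`$(s,\emptyset)$ improves $S$. So the encoding of Section 1.2 preserves the cost of $S$, and it does not increase the facility cost of $S^*$. By Theorem 3.5, it suffices to show that $S$ is locally optimal in the encoded instance.

The assignment of $S$ is cheapest, so `add`$(t,0)$ does not improve it. For $\delta>0$, an operation `add`$(t,\delta)$ of finite cost pays the same opening cost as `add`$(t)$ and offers no more capacity. So it does not improve $S$ either.

Suppose that a UniFL `open` or `close` has negative cost. A facility that shrinks without being emptied saves nothing, so cancelling its transfers does not increase the cost. What remains is a 1-CFL `open` or `close` of negative cost, a contradiction. ∎

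**Scaling and approximate optima.** The usual scaling argument applies to both problems. If $S$ is locally optimal after all facility costs are multiplied by $\lambda>0$, then Lemmas 3.1 and 3.4 give, in the original costs,
$$C(S)\le(6+\lambda)\,C_f(S^*)+(1+4/\lambda)\,C_s(S^*).$$
For $\lambda=(\sqrt{41}-5)/2$, both coefficients equal $(7+\sqrt{41})/2<6.702$, the constant of [8].

If the UniFL operations are only known to cost at least $-\eta$, for some $\eta\ge 0$, the bound of Theorem 3.5 grows by at most $4|F|\eta$. Indeed, Lemma 3.1 uses at most $|F|$ operations and enters the bound three times, and the sweeps use at most $|F|$ non-empty operations in all. This is the form of the bound needed for the polynomial-time implementation of [5], which loses an $\epsilon$ in the ratio and which we do not repeat here.
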